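\documentclass[11pt]{amsart}
\usepackage{amsmath,amsfonts,amssymb}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\numberwithin{equation}{section}

\newcommand{\xR}{{]}{-\infty},+\infty]}
\newcommand{\del}{\partial}
\newcommand{\dom}{\operatorname{dom}}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\newcommand{\eps}{\varepsilon}
\newcommand{\xb}{\bar{x}}

\begin{document}

\title[The monotone polar of subdifferentials: a short proof]
{A short proof of Lassonde's characterization of the monotone polar of subdifferentials}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
By a theorem of Lassonde, a lower semicontinuous function on a Banach space
increases along the rays issuing from a point exactly when its subgradients
satisfy Minty's inequality at that point. We prove this theorem, in its full
generality, from one application of Ekeland's principle and one subgradient
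inequality. No mean value theorem, Dini derivative or approximating sequence is
needed. The description of the monotone polar of a subdifferential follows.
\end{abstract}


\maketitle

Let $X$ be a real Banach space. The \textit{monotone polar} of a set
$T\subset X\times X^*$ is
$$
T^0:=\{(x,x^*)\in X\times X^* : \la y^*-x^*,y-x\ra\ge 0
\text{ for all } (y,y^*)\in T\}.
$$
Lassonde \cite{Las13} determined $T^0$ when $T=\del f$ is a subdifferential of
a lower semicontinuous function. His main theorem says that $\xb$ solves the
\textit{Minty variational inequality}
$$
\la y^*,\xb-y\ra\le 0\quad\text{for all } y\in U \text{ and } y^*\in\del f(y)
$$
on an open convex set $U\ni\xb$ if and only if $f$ is nondecreasing in $U$
along each ray issuing from $\xb$. This note gives a simpler proof. Only the
passage from the inequality to the increase along rays presents a difficulty.

\smallbreak
In \cite{Las13}, this implication combines a mean value inequality for the lower
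Dini derivative with an estimate of that derivative by nearby subgradients, due
to Jules and Lassonde \cite[Theorem 2.1]{JL14}. Most of the work lies in the
estimate, whose proof uses a linear tilt of $f$, a sequence of penalized
problems, Ekeland's principle for each of them, the convex sum rule, and a
nearest point argument for the subgradients of a distance function. The
implication can also be derived from the three-point form \cite{ACL95} of
Zagrodny's approximate mean value theorem \cite{Zag88}, which then carries the
work. Ivanov and Zlateva avoid mean value theorems, for convex $f$ in
\cite{IZ17} and for general $f$ in \cite[Theorem 6]{IZ19}, the latter by means
of barrier functions and minimizing sequences. They obtain the weaker conclusion
that $\xb$ minimizes $f$.

We borrow two ideas. Penalizing by the distance to a segment is classical in
proofs of mean value theorems and is used in \cite{JL14}. Adding a small convex
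term that vanishes only at $\xb$, and testing its subgradients at $\xb$, is the
method of \cite{IZ17,IZ19}. What we add is the choice of the set on which to
minimize. To compare $f(a)$ with $f(b)$ for $b\in[a,\xb]$, we penalize by the
distance to the whole segment $[a,\xb]$, and we remove the open ball centred at
$\xb$ whose boundary passes through $b$. The penalty then vanishes at $\xb$
while the point given by Ekeland's principle stays away from $\xb$. As a result
this point already violates Minty's inequality, and there is no limit to take.

\smallbreak
Section \ref{tools} recalls the axioms for subdifferentials and states Ekeland's
principle, the only result that we quote. The main theorem is proved in
Section \ref{minty}, and the polar is computed in Section \ref{polar}.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Subdifferentials and Ekeland's principle}\label{tools}

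We write $B_X$ for the closed unit ball of $X$ and $d_S$ for the distance to a
set $S\subset X$. Functions $f:X\to\xR$ are lower semicontinuous, with
$\dom f:=\{f<+\infty\}$ nonempty. For $y\in\dom f$, the convex and Clarke
subdifferentials are
\begin{align*}
\del_{cx}f(y)&:=\{y^*\in X^*:\la y^*,z-y\ra\le f(z)-f(y)\text{ for all }z\in X\},\\
\del_{C}f(y)&:=\{y^*\in X^*:\la y^*,v\ra\le f^\uparrow(y;v)\text{ for all }v\in X\},
\end{align*}
and both are empty for $y\notin\dom f$. Here
$$
f^\uparrow(y;v):=\sup_{\delta>0}\ \limsup_{\substack{t\searrow0\\ x\to_f y}}\
\inf_{w\in v+\delta B_X}\frac{f(x+tw)-f(x)}{t},
$$
where $x\to_f y$ means that $x\to y$ and $f(x)\to f(y)$.

As in \cite{Las13}, a \textit{subdifferential} assigns to each $f$ a mapping
$\del f:X\rightrightarrows X^*$, identified with its graph, such that
$$
\del_{cx}f\subset\del f\subset\del_Cf,\qquad
\del(f-x^*)(y)=\del f(y)-x^*\quad(y\in X,\ x^*\in X^*),
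$$
and such that the following axiom holds.

\medbreak
\textit{Separation Principle}. If $y\in\dom f$ is a local minimizer of $f+\psi$,
where $\psi$ is convex and is finite and Lipschitz near $y$, then
$0\in\del f(y)+\del\psi(y)$.
\medbreak

The definition of $f^\uparrow$ is needed only once. Since
$z-x\in z-y+\delta B_X$ whenever $\|x-y\|\le\delta$, every $y^*\in\del f(y)$
satisfies
\begin{equation}\label{clarke}
\la y^*,z-y\ra\le f^\uparrow(y;z-y)\le
\limsup_{\substack{t\searrow0\\ x\to_f y}}\frac{f(x+t(z-x))-f(x)}{t}
\qquad(z\in X).
\end{equation}
For convex $f$ and $t\le1$ the last quotient is at most $f(z)-f(x)$. So
\eqref{clarke} contains the familiar fact that $\del$ agrees with $\del_{cx}$ on
convex functions.

\medbreak\noindent
{\bf Ekeland's Principle \cite{Eke74}}.
{\it Let $D\subset X$ be closed, let $g:D\to\xR$ be lower semicontinuous, bounded
below and finite at $a\in D$, and let $\eps>0$. Then some $y\in D$ satisfies
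$g(y)\le g(a)$ and minimizes $g+\eps\|\cdot-y\|$ over $D$.}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Minty variational inequality and increase along rays}\label{minty}

Fix any subdifferential $\del$. The following is \cite[Theorem 2.1]{Las13}.

\begin{theorem}\label{main}
Let $f:X\to\xR$ be lower semicontinuous on the Banach space $X$, and let $\xb$ be
a point of an open convex set $U\subset X$. These two conditions are equivalent:
\smallbreak
{\rm(a)} $\la y^*,\xb-y\ra\le0$ for all $y\in U$ and $y^*\in\del f(y)$;
\smallbreak
{\rm(b)} $f(y+t(\xb-y))\le f(y)$ for all $y\in U$ and $t\in[0,1]$.
\end{theorem}

\begin{proof}
Suppose that (b) fails, so that $f(a)<f(b)$ for some $a\in U$ and some $b$ in the
compact segment $S:=[a,\xb]\subset U$. Put $\rho:=\|\cdot-\xb\|$. Choose a real
number $m<\min_S f$, and $\eps>0$ so small that
$$
\lambda:=f(a)+2\eps\rho(a)<f(b).
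$$
The only point of $S$ where $\rho=\rho(b)$ is $b$. Hence the closed set
$$
F:=(X\setminus U)\ \cup\ \{f\le m\}\ \cup\ \{f\le\lambda,\ \rho=\rho(b)\}
$$
misses $S$, and by compactness there is $K>0$ with $Kd_S>\lambda-m$ on $F$. Set
$$
\varphi:=Kd_S+2\eps\rho,\qquad D:=\{\varphi\le\lambda-m,\ \rho\ge\rho(b)\}.
$$
The set $D$ is closed. It contains $a$, because
$\varphi(a)=\lambda-f(a)<\lambda-m$ and $\rho(a)\ge\rho(b)$. It misses $F$, so
$D\subset U$ and $f+\varphi\ge f>m$ on $D$. Ekeland's Principle therefore gives
$y\in D$ such that
$$
f(y)+\varphi(y)\le\lambda
\quad\text{and}\quad
y \text{ minimizes } f+\psi \text{ over } D,
\quad\text{where } \psi:=\varphi+\eps\|\cdot-y\|.
$$

Both inequalities defining $D$ are strict at $y$: we have $\varphi(y)<\lambda-m$
because $f(y)>m$, and $\rho(y)>\rho(b)$ because $f(y)\le\lambda$ and $y\notin F$.
Thus $y$ is a local minimizer of $f+\psi$ in $X$. As $\psi$ is convex and
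Lipschitz, the Separation Principle yields $y^*\in\del f(y)$ with
$-y^*\in\del\psi(y)=\del_{cx}\psi(y)$. Since $\varphi(\xb)=0$, we get
\begin{equation}\label{key}
\la y^*,\xb-y\ra\ \ge\ \psi(y)-\psi(\xb)\ =\ \varphi(y)-\eps\rho(y)
\ \ge\ \eps\rho(y)\ >\ 0,
\end{equation}
and (a) fails.

For the converse we argue as in \cite{Las13}. If (b) holds and $y\in U$, then
for $z=\xb$ the quotient in \eqref{clarke} is nonpositive as soon as $t\le 1$
and $x$ is close enough to $y$ to lie in $U$. This gives (a).
\end{proof}

\textit{Remark}. The proof that (a) implies (b) also works under the weaker
axioms of \cite{IZ19}. There, $\del$ still agrees with $\del_{cx}$ on continuous
convex functions, but the functional $y^*$ in \eqref{key} is only the weak$^*$
limit of a sequence $y_n^*\in\del f(y_n)$ with $y_n\to y$. Such a sequence is
bounded, so $y_n\in U$ and $\la y_n^*,\xb-y_n\ra>0$ for large $n$.

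%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{The monotone polar of a subdifferential}\label{polar}

The description of the polar, \cite[Theorem 3.1]{Las13}, follows from
Theorem \ref{main} by the same linear perturbation as in that paper.

\begin{theorem}\label{main2}
Let $f:X\to\xR$ be proper and lower semicontinuous on the Banach space $X$. A
pair $(x,x^*)\in X\times X^*$ lies in $(\del f)^0$ if and only if
\begin{equation}\label{rays}
(f-x^*)(y+t(x-y))\le(f-x^*)(y)\quad\text{for all } y\in X\text{ and } t\in[0,1].
\end{equation}
\end{theorem}

\begin{proof}
Apply Theorem \ref{main} to $f-x^*$, with $U=X$ and $\xb=x$. Because
$\del(f-x^*)(y)=\del f(y)-x^*$, condition (a) says that $(x,x^*)\in(\del f)^0$.
Condition (b) is \eqref{rays}.
\end{proof}

Condition \eqref{rays} does not involve $\del$, so the polar depends on $f$
alone. Taking $t=1$ in \eqref{rays} gives
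$(\del f)^0\subset\del_{cx}f\subset\del f$, so $\del f$ is monotone absorbing in
the sense of \cite{JL14}. For convex $f$ this is Rockafellar's theorem
\cite{Roc70} that $\del f$ is maximal monotone.

\end{document}
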